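# Exact Euclidean McShane Extension by ReLU MLPs of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Kratsios showed that ReLU multilayer perceptrons (MLPs) can extend data from a dyadic grid without increasing its Lipschitz constant in the $\ell^1$ norm. In that norm, $\mathcal O(N)$ parameters are known to suffice for any $N$ points. In the Euclidean norm, the known exact constructions use of order $N^2$ parameters. We ask: *"Is a quadratic cost unavoidable once the unit ball is round?"*

We show that it is not. In every fixed dimension, any $N$ data points are interpolated, with exactly their Euclidean Lipschitz constant, by a ReLU MLP with $\tilde{\mathcal O}(N)$ nonzero parameters and polylogarithmic depth. No separation of the points is assumed, and the size is optimal up to logarithms.

Two lower bounds, valid in dimension at least three, delimit this result. Every piecewise linear extension may need $N^2/4$ distinct gradients, so our networks cannot store their own slopes. Moreover, for certain smooth norms arbitrarily close to the Euclidean one, ReLU MLPs of any depth need $N^2/4$ parameters. The construction combines fast multiplication by Cauchy matrices with a monotone tournament, which finds a number between the max–min and the min–max of a matrix while reading few entries.

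## 1 Introduction

McShane's theorem [13] extends a real-valued Lipschitz function from a subset of a metric space to the whole space, with the same constant. Hong and Kratsios [10, Corollary 4.1] proved that, for finitely many dyadic points in $([0,1]^d,\ell^1)$, the extension can be a ReLU MLP. Their network interpolates on the Kuhn triangulation of an entire grid, so its size is not bounded in terms of the number $N$ of data points. It is also tied to the $\ell^1$ norm. For example, the Kuhn interpolant of $\max\{0,1-|x-e_1|\}$ on the unit square has Euclidean Lipschitz constant $\sqrt2$.

For $\ell^1$ and $\ell^\infty$, the question of size is settled. These norms are themselves small ReLU networks, so McShane's formula $\min_i(y_i+L\|x-x_i\|)$ has $\mathcal O(dN)$ parameters [9, 15]. A Euclidean cone is not piecewise linear, and replacing it by a fixed polyhedral cone increases the constant. The known exact remedy uses one affine function for each pair of data points [14]. Our main result removes this quadratic cost.

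**Theorem 1.1 (Euclidean Extension at Nearly Linear Cost).** *Fix $d$. Every $L$-Lipschitz function on $N$ points of Euclidean $\mathbb R^d$ extends to an $L$-Lipschitz ReLU MLP on $\mathbb R^d$ with $\tilde{\mathcal O}(N)$ nonzero parameters.*

Our second result shows that quadratically many pairs can matter, and that the theorem does not extend to all norms.

**Theorem 1.2 (Quadratic Lower Bounds).** *Let $d\ge3$ and let $N$ be even. There are $N$ Euclidean data points for which every piecewise linear extension with the same Lipschitz constant has at least $N^2/4$ distinct gradients. For suitable smooth norms arbitrarily close to the Euclidean one, every ReLU MLP extending these data with the same constant has at least $N^2/4$ nonzero parameters.*

The worst-case number of parameters, for fixed $d\geq3$, is therefore as follows.

| Norm | Previous upper bound | Order |
|---|---|---|
| $\ell^1$, $\ell^\infty$ | $\mathcal O(N)$ [9, 15] | $\Theta(N)$ |
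| Euclidean | $\mathcal O(N^2)$ [14] | $\tilde\Theta(N)$ (this paper) |
| Worst smooth norm | $\mathcal O(N^2)$, by the method of [14] | $\Theta(N^2)$ (this paper) |

### 1.1 Technical Contributions: New Proof Techniques

Suppose that $L_{ij}$ is $1$-Lipschitz and affine, with $L_{ij}(x_i)\le y_i$ and $L_{ij}(x_j)\ge y_j$. Then $\max_j\min_iL_{ij}$ and $\min_i\max_jL_{ij}$ both interpolate the data, as does every function between them. We use this freedom in three steps.

1. **Reading few entries.** We build a formula of minima and maxima that lies between these two functions. It is automatically $1$-Lipschitz. At each $x$, it can be evaluated from $\tilde{\mathcal O}(N)$ adaptively chosen entries of the matrix $(L_{ij}(x))$.
2. **Computing slopes without storing them.** We choose slopes whose only denominators are powers of $y_j-y_i$. A selected row of slopes can then be applied to $x$ by routing $x$ through a fixed linear circuit for a Cauchy matrix.
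3. **Removing the discrete choices.** We make the selections valid on a neighbourhood of the input. A median of $2d+1$ shifted copies then gives an exact ReLU implementation. This needs a generic perturbation of the $L_{ij}$, which slightly breaks interpolation. We repair it using at most three data points at any input.

### 1.2 Further Results

**Interpolating approximation.** Corollary 5.1 is a Euclidean version of the Lipschitz case of [10, Theorem 4.1]. It retains interpolation on the grid.

**Exact critics.** By Corollary 5.2, the Wasserstein distance between two empirical measures is attained by a $1$-Lipschitz ReLU MLP of nearly linear size.

### 1.3 Organization of Paper

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the main results in full. Sections 5 and 6 give their implications and limitations. Section 7 contains all proofs.

## 2 Related Literature

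### 2.1 Extension and Interpolation by Lipschitz Networks

Linear-size extensions are given by Petersen and Zech [15, Theorem 9.6] for $\ell^1$, and by Hong, Ghoukasian and Kratsios [9] for $\ell^1$ and $\ell^\infty$.

The closest work to ours is that of Neumayer, Goujon, Bohra and Unser [14, Proposition 2.2], who treat all $\ell^p$ norms. For $1$-Lipschitz data, their approach leads to the formula
$$\min_i\max_j\big(y_i+u_{ij}\cdot(x-x_i)\big),\tag{2.1}$$
where $u_{ij}$ is a norming functional of $x_j-x_i$ and $u_{ii}=0$. This works in every norm and has $\mathcal O(dN^2)$ parameters. The same formula, with $N(N-1)$ first-layer neurons, is used in recent work on least squares estimation [17, Appendix D.5.3]. We know of no earlier subquadratic bound for the Euclidean norm in general fixed dimension.

### 2.2 Relaxations of the Problem

If the constant may grow by a factor $1+\varepsilon$, the folding construction of Ben-Tal and Nemirovski [2], inserted in McShane's formula, gives size $\mathcal O_d(N\log(1/\varepsilon))$. This diverges as $\varepsilon\to0$. Eckstein [5] keeps the constant but only approximates the values. For separated points with discrete labels and no Lipschitz constraint, $\tilde{\mathcal O}(\sqrt N)$ parameters suffice [16].

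### 2.3 Tools Taken from Elsewhere

Algorithms for strict saddle points find a number between the max–min and the min–max of a matrix from few entries [3, 4]. We borrow their principle that comparisons eliminate rows or columns. Their output is not required to be continuous in the matrix, whereas ours must be $1$-Lipschitz.

Fast Cauchy multiplication is classical [7, 8], as are sorting networks [1], perturbation by powers of a small number [6], and limited independence [11]. Medians of shifted networks were used in [12], and the version with $2d+1$ copies is from [10, proof of Theorem 6.2]. Our lower-bound data lie on a classical pair of focal parabolas.

## 3 Preliminaries

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$, $\sigma(t)=\max\{0,t\}$, and $|\cdot|$ for the Euclidean norm. Constants in $\mathcal O_d$ depend only on $d$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ also hide a fixed power of a logarithm.

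### 3.2 Lipschitz Data and Tight Pairs

Data $(x_i,y_i)_{i\in[N]}\subset\mathbb R^d\times\mathbb R$, with distinct $x_i$, are *$L$-Lipschitz* if $|y_i-y_j|\le L|x_i-x_j|$ for all $i,j$. The norm is Euclidean unless another is specified.

For $1$-Lipschitz data, an ordered pair $(i,j)$ with $i\neq j$ is *tight* if $y_j-y_i=|x_j-x_i|$. We then call $[x_i,x_j]$ a *tight segment*. Every $1$-Lipschitz interpolant is affine along each tight segment.

### 3.3 ReLU MLPs

A ReLU MLP of depth $\Delta$ is a map $\mathcal A_{\Delta+1}\circ\sigma\circ\mathcal A_\Delta\circ\dots\circ\sigma\circ\mathcal A_1$, where the $\mathcal A_l$ are affine and $\sigma$ acts componentwise. Its parameters are its weights and biases, which may be arbitrary real numbers. There are no skip connections.

## 4 Main Results

### 4.1 Extension Guarantees

**Theorem 4.1 (Exact Euclidean Extension).** *Let $d\ge1$, $N\ge2$ and $L\ge0$. For all $L$-Lipschitz data $(x_i,y_i)_{i\in[N]}$ in $\mathbb R^d\times\mathbb R$, there is a ReLU MLP $\Phi$ such that*
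$$\Phi(x_i)=y_i\quad(i\in[N]),\qquad|\Phi(x)-\Phi(z)|\le L|x-z|\quad(x,z\in\mathbb R^d).$$
*It has depth $\mathcal O_d(\log^4N)$ and $\mathcal O_d(N\log^{11}N)$ nonzero parameters.*

At least $N$ parameters are needed, by a standard count. The value of a network at a rational point is a rational polynomial in its nonzero parameters, and the $y_i$ can be chosen small and algebraically independent.

### 4.2 Lower Bounds

**Theorem 4.2 (Quadratically Many Gradients and Parameters).** *Let $d\ge3$. There are data sets $\mathcal D_m$, $m\geq1$, each on $2m$ dyadic points of $[0,1]^d$, with the following properties.*

1. *The data $\mathcal D_m$ are $1$-Lipschitz. Every $1$-Lipschitz piecewise linear interpolant on $[0,1]^d$ has at least $m^2$ distinct gradients.*
2. *For every $\varepsilon\in(0,1/2)$ there is a norm $\|\cdot\|$, smooth away from $0$, with $(1-\varepsilon)|x|\le\|x\|\le(1+\varepsilon)|x|$, such that the following holds for all $m$. The data $\mathcal D_m$ are $1$-Lipschitz for $\|\cdot\|$, and every interpolating ReLU MLP that is $1$-Lipschitz for $\|\cdot\|$ on $[0,1]^d$ has at least $m^2$ nonzero parameters.*

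By (2.1), both bounds are sharp up to a constant depending on $d$.

## 5 Implications of Theorem 4.1

**Corollary 5.1 (Interpolating Approximation in the Euclidean Norm).** *Let $f:[0,1]^d\to\mathbb R$ be $L$-Lipschitz and let $n\ge2$. There is an $L$-Lipschitz ReLU MLP $\Phi$ with $\tilde{\mathcal O}(n^d)$ nonzero parameters that equals $f$ on $\{0,1/n,\dots,1\}^d$ and satisfies $|f-\Phi|\le L\sqrt d/n$ on $[0,1]^d$.*

**Corollary 5.2 (Exact Wasserstein Critics).** *Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with at most $N$ support points in total. Some $1$-Lipschitz ReLU MLP $\Phi$ with $\tilde{\mathcal O}(N)$ nonzero parameters satisfies $W_1(\mu,\nu)=\int\Phi\,d(\mu-\nu)$.*

## 6 Discussion

### 6.1 Why the Euclidean Norm Is Special

For a smooth norm, each tight pair forces a gradient. In the Euclidean case this gradient is $(x_j-x_i)/(y_j-y_i)$, a structured rational function of the data. A small perturbation of the norm can keep the pairs tight while making their gradients algebraically independent. Smoothness and curvature of the unit sphere therefore do not determine the cost of exact extension.

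### 6.2 Limitations

Theorem 4.1 is asymptotic in $N$. We have not optimized the logarithms, and our constants grow exponentially with $d$. Unlike in [10], the hidden layers depend on the data, the weights are not bounded, and only Lipschitz moduli are treated. The guarantee concerns the function computed, not the product of its layer norms. We do not know whether $\mathcal O_d(N)$ parameters suffice.

## 7 Proofs

### 7.1 Additional Notation During Proofs

A *circuit* is a directed acyclic graph with real-valued wires and four types of gates:

- *affine gates* $(u,v)\mapsto au+bv+c$, with fixed real $a,b,c$;
- *ReLU gates* $u\mapsto\sigma(u)$;
- *tests* $u\mapsto\mathbf 1[u\ge0]$;
- *switches* $(\xi,u)\mapsto\xi u$, where $\xi$ is the output of a test.

Its size is its number of gates, and its depth is the length of its longest path. A gate *depends on* an input if a path leads from that input to the gate.

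Boolean operations cost $\mathcal O(1)$ gates. So do the minimum and maximum of two wires, which need no tests. Indices in $[N]$ are carried in binary. Fetching one of $n\le N$ wires by its index costs $\mathcal O(n\log N)$ gates, with tests on the index only.

Batcher's network [1] sorts $n$ numbers using $\mathcal O(n\log^2n)$ minima and maxima, in depth $\mathcal O(\log^2n)$. With tests and switches it can also carry their indices along, at an extra factor $\mathcal O(\log N)$ in size.

### 7.2 Computational Lemmata

**Lemma 7.1 (Removing Tests).** *Let $\Phi:[0,1]^d\to\mathbb R$ and $\gamma>0$. Let $\mathcal C$ be a circuit of size $S$ and depth $D$, with inputs $x,x'\in\mathbb R^d$, in which no test depends on $x$. Suppose that*
$$\mathcal C(x,x')=\Phi(x)\qquad\text{whenever }x\in[0,1]^d\text{ and }|x'-x|\le\gamma.$$
*Then a ReLU MLP of depth $\mathcal O_d(D)$ with $\mathcal O_d(SD)$ nonzero parameters equals $\Phi$ on $[0,1]^d$.*

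*Proof.* Once the on/off states of all tests and ReLU gates are fixed, the input of each test is an affine function of $x'$. Let $\mathcal E$ be the finite set of all functions arising in this way. Let $\mathcal H$ be the set of zero hyperplanes of its nonconstant members.

Choose vectors $a_1,\dots,a_{2d+1}$ of length at most $\gamma$ such that
$$\bigcap_{k=0}^d(H_k-a_{c_k})=\emptyset$$
for all $H_0,\dots,H_d\in\mathcal H$ and all distinct $c_0,\dots,c_d$. Almost every choice works. Indeed, $d+1$ normals are linearly dependent, so a common point imposes a nontrivial affine equation on the shifts.

By compactness, there is $\kappa>0$ such that, for each $x\in[0,1]^d$, at least $d+1$ of the points $x+a_c$ have distance at least $\kappa$ from $\bigcup\mathcal H$. There is then $\kappa'>0$ such that, at all such points, no member of $\mathcal E$ takes a value in $(-\kappa',0)$.

Let $T$ bound the absolute values of all wires for $x\in[0,1]^d$ and $|x'-x|\le\gamma$. Replace tests and switches, respectively, by
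$$\sigma(1+u/\kappa')-\sigma(u/\kappa')\qquad\text{and}\qquad\sigma\big(u-T(1-\xi)\big)-\sigma\big(-u-T(1-\xi)\big).$$
By induction along the circuit, no wire changes at $(x,x+a_c)$ for the $d+1$ good values of $c$. Thus the median of the $2d+1$ modified circuits equals $\Phi(x)$. Compute this median by a sorting network.

Finally, implement each gate by $\mathcal O(1)$ neurons, and carry each wire through later layers using $u=\sigma(u)-\sigma(-u)$. Each layer has $\mathcal O_d(S)$ nonzero parameters. ∎

Given real numbers $y_1,\dots,y_N$, put $h_{ij}=(y_j-y_i)^{-1}$ if $y_j>y_i$, and $h_{ij}=0$ otherwise. We use the convention $h_{ij}^0=1$. The next lemma is a standard form of fast Cauchy multiplication [8].

**Lemma 7.2 (Cauchy Circuits).** *For $b\subseteq[N]$ and $k\in\{0,1,2,3\}$, multiplication by $(h_{ij}^k)_{i,j\in b}$, or by its transpose, has a circuit of affine gates of size $\mathcal O(|b|\log^3N)$ and depth $\mathcal O(\log^2N)$.*

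*Proof.* The case $k=0$ is a sum. Let $k\ge1$ and $n=|b|$.

By the fast Fourier transform, multiplying a polynomial by a fixed polynomial, both of degree $\mathcal O(n)$, takes $\mathcal O(n\log n)$ affine gates and depth $\mathcal O(\log n)$. Reduction modulo a fixed monic polynomial takes two such multiplications and a subtraction [7, Chapters 8–9]. Complex numbers are represented by pairs of wires.

First consider a rectangle $I\times J$ on which $y_i<y_j$. Write
$$\sum_{i\in I}\frac{z_i}{(Y-y_i)^k}=\frac{P(Y)}{Q(Y)},\qquad Q(Y)=\prod_{i\in I}(Y-y_i)^k.$$
Compute $P$ by halving $I$ and using $P=P_1Q_2+P_2Q_1$. Compute all $P(y_j)$ by reducing modulo $\prod_{j\in J}(Y-y_j)$, and then recursively modulo the products over the two halves of $J$. Multiply by the constants $1/Q(y_j)$. This has size $\mathcal O(n\log^2N)$ and depth $\mathcal O(\log^2N)$.

In general, split $b$ into $b_<,b_=,b_>$ by comparing $y_i$ with a median value. Treat $b_<\times(b_=\cup b_>)$ and $b_=\times b_>$ as above. In parallel, recurse on $b_<$ and $b_>$, which have at most $n/2$ elements each, and add the results. Replacing $y$ by $-y$ handles the transpose. ∎

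### 7.3 A Monotone Tournament

Let $K=\lceil\log_2N\rceil$. A *schedule* has stages $k=0,\dots,K$, each consisting of $2K+1$ *rounds*. A round of stage $k$ is a map $[N]\to[\tau_k]$, where $\tau_k=2^{K-k}$. Its nonempty fibres are its *blocks*. In the last stage the only block is $[N]$.

Fix a schedule, an integer $\Lambda\ge3$ and a matrix $M\in\mathbb R^{N\times N}$. Each column has a score $\alpha_j$, initially $+\infty$. Each row has a score $\beta_i$, initially $-\infty$.

For a block $b$ of the current round, let $\beta_b^*$ be the $(\Lambda+1)$-th smallest of $(\beta_i)_{i\in b}$, or $+\infty$ if $|b|\le\Lambda$. For $I,J\subseteq b$, define
$$w_b(I,J)=\max\Big\{\max_{j\in J}\min\big(\alpha_j,\min_{i\in b}M_{ij}\big),\ \min\Big(\beta_b^*,\ \min_{i\in I}\max\big(\beta_i,\max_{j\in b}M_{ij}\big)\Big)\Big\}.\tag{7.1}$$
The round computes $w_b=w_b(b,b)$ for each block and then updates
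$$\alpha_j\leftarrow\min(\alpha_j,w_b),\qquad\beta_i\leftarrow\max(\beta_i,w_b)\qquad(i,j\in b).$$
Let $\operatorname{Val}(M)$ be the value of $w_{[N]}$ in the last round.

The process is simplest to read at a fixed threshold $t\in\mathbb R$. Call $M^t=(\mathbf 1[M_{ij}\ge t])_{i,j}$ a *pattern* of $M$. Put
$$A=\{j:\alpha_j\ge t\},\qquad B=\{i:\beta_i<t\}.$$
These are the surviving candidates for a column of ones and for a row of zeros. By (7.1), $w_b(I,J)\ge t$ if and only if at least one of the following holds:

- **(a)** some $j\in A\cap J$ has $M^t_{ij}=1$ for all $i\in b$;
- **(b)** $|B\cap b|\le\Lambda$, and every $i\in B\cap I$ has $M^t_{ij}=1$ for some $j\in b$.

If $w_b\ge t$, the update removes $b$ from $B$ and leaves $A$ unchanged. Otherwise it removes $b$ from $A$ and leaves $B$ unchanged. In particular, the successive sets $A$ and $B$ depend only on the pattern.

We call a pattern *light* if $\min(|A\cap b|,|B\cap b|)\le\Lambda$ at the start of every round, for every block of that round. For a given round and block, the lists $(I,J)$ *cover* a pattern if
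$$|B\cap b|\le\Lambda\ \Rightarrow\ B\cap b\subseteq I,\qquad|A\cap b|\le\Lambda\ \Rightarrow\ A\cap b\subseteq J.$$
The *leading lists* consist of $\Lambda$ rows of $b$ with the smallest scores and $\Lambda$ columns of $b$ with the largest scores. Ties are broken arbitrarily, and both lists are all of $b$ if $|b|\le\Lambda$. The leading lists cover every pattern of $M$.

**Lemma 7.3 (Properties of the Tournament).**

1. *$\max_j\min_iM_{ij}\le\operatorname{Val}(M)\le\min_i\max_jM_{ij}$.*
2. *$|\operatorname{Val}(M)-\operatorname{Val}(M')|\le\max_{i,j}|M_{ij}-M'_{ij}|$.*
3. *If every pattern of $M$ is light and is covered by $(I,J)$ at a given round and block, then $w_b(I,J)=w_b$ there.*

*Proof.* (1) A column of ones in $M^t$ makes (a) true in each block containing it. It therefore stays in $A$, and $\operatorname{Val}(M)\ge t$. A row of zeros makes both (a) and (b) false in each block containing it. It stays in $B$, and $\operatorname{Val}(M)<t$.

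(2) Order statistics are formulas in minima and maxima. Hence $\operatorname{Val}$ is a fixed such formula in the entries and the constants $\pm\infty$. It is finite by (1), so the constants can be eliminated.

(3) Fix $t$. Suppose $|B\cap b|\le\Lambda$. Then (a) implies (b), and (b) is the same for $I$ as for $b$. If instead $|B\cap b|>\Lambda$, then (b) fails. Lightness gives $A\cap b\subseteq J$, so (a) is the same for $J$ as for $b$. In both cases, $w_b(I,J)\ge t$ if and only if $w_b\ge t$. ∎

**Lemma 7.4 (A Schedule for Many Patterns).** *For every nonempty family $\mathcal M$ of Boolean $N\times N$ matrices, there are $\Lambda=\mathcal O(\log(N|\mathcal M|))$ and a schedule for which every member of $\mathcal M$ is light.*

*Proof.* Choose all values of all rounds independently and uniformly. Put $\lambda=\Lambda/3$.

Fix a pattern, a round of stage $k$, one of its $\tau_k$ fibres $b$, and $Z\in\{A,B\}$. Given the earlier rounds, $|Z\cap b|$ is binomial with mean $|Z|/\tau_k$. By Chernoff's bound,
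$$|Z\cap b|\le\tfrac54\max\{|Z|/\tau_k,\lambda\}\tag{7.2}$$
fails with probability at most $e^{-\lambda/48}$. There are $\mathcal O(|\mathcal M|N\log^2N)$ such events. For a suitable $\Lambda$ of the stated order, some schedule therefore satisfies (7.2) in all cases.

We claim that $\min(|A|,|B|)\le2\lambda\tau_k$ throughout stage $k$. By (7.2), this gives lightness. The claim holds for $k=0$, and the sets only shrink.

Suppose both sets have more than $\lambda\tau_k$ elements before a round of stage $k$. Let $p\tau_k$ be the number of blocks that the round removes from $B$. By (7.2), the new sets satisfy
$$|A'|\le\tfrac54p|A|,\qquad|B'|\le\tfrac54(1-p)|B|,\qquad|A'||B'|\le\tfrac{25}{64}|A||B|.$$
The product is at most $2^{2K}$ at the start of the stage. After $2K+1$ rounds, one of the sets thus has at most $\lambda\tau_k$ elements. For $k<K$ this equals $2\lambda\tau_{k+1}$, which proves the claim. ∎

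### 7.4 Affine Functions Attached to Pairs of Data Points

The case $L=0$ of Theorem 4.1 is trivial. By translation and scaling, assume that $L=1$ and that all $x_i$ lie in $[0,1]^d$.

Delete, one at a time, any data point lying in the relative interior of a tight segment. Every $1$-Lipschitz interpolant of the remaining data also interpolates the deleted point. We may thus assume:
$$\text{no data point lies in the relative interior of a tight segment.}\tag{7.3}$$

Fix a finite ordered set $U$ of unit vectors, depending only on $d$, such that $\max_{u\in U}u\cdot z\ge\frac34|z|$ for all $z$. Let $g_{ij}$ be the first $u\in U$ with $u\cdot(x_j-x_i)>y_j-y_i$. If there is none, set
$$g_{ij}=\tfrac12\big(3-|v_{ij}|^2\big)v_{ij},\qquad v_{ij}=h_{ij}(x_j-x_i).\tag{7.4}$$
This is one Newton step towards normalizing $v_{ij}$. Note that $g_{ii}=0$. Define
$$m_{ij}=\tfrac12(x_i+x_j),\qquad s_{ij}=\tfrac12\big(g_{ij}\cdot(x_j-x_i)-(y_j-y_i)\big),$$
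$$L_{ij}(x)=\tfrac12(y_i+y_j)+g_{ij}\cdot(x-m_{ij}).$$
Thus $L_{ij}(x_i)=y_i-s_{ij}$ and $L_{ij}(x_j)=y_j+s_{ij}$.

**Lemma 7.5 (Admissible Slopes).** *We have $|g_{ij}|\le1$ and $s_{ij}\ge0$. For $i\ne j$, we have $s_{ij}=0$ exactly when $(i,j)$ is tight, and then $g_{ij}=(x_j-x_i)/|x_j-x_i|$.*

*Proof.* This is clear if $i=j$, or if $g_{ij}$ was chosen from $U$. Otherwise $y_j-y_i\ge\frac34|x_j-x_i|$, so $r=|v_{ij}|$ lies in $[1,\frac43]$. Then
$$|g_{ij}|=1-\tfrac12(r-1)^2(r+2)\le1,\qquad g_{ij}\cdot v_{ij}=1+\tfrac12(r^2-1)(2-r^2)\ge1.$$
The last inequality is an equality exactly when $r=1$. ∎

For any schedule, Lemmas 7.3 and 7.5 show that
$$F(x)=\operatorname{Val}\big((L_{ij}(x))_{i,j}\big)$$
is a $1$-Lipschitz interpolant. However, very many $L_{ij}$ may agree at one point, which obstructs the use of Lemma 7.1. We will perturb them and correct the result near the tight segments.

Let $T_j$ be the union of $\{x_j\}$ and the half-segments $[x_j,m_{ij}]$ for which $(i,j)$ or $(j,i)$ is tight. The values of $F$ on $T_j$ are determined by the data. Put
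$$q_k(x,t)=|x-x_k|^2-(t-y_k)^2.$$
Let $S(x,t)$ consist of one index minimizing $|x-x_k|$ and two indices with the smallest $q_k(x,t)$. Ties are broken arbitrarily. All the required comparisons are affine in $(x,t)$, since the quadratic terms cancel.

**Lemma 7.6 (Locating Tight Segments).** *There is $\rho\in(0,1)$ such that $j\in S(x',t')$ whenever $z\in T_j$, $|x'-z|\le4\rho$ and $|t'-F(z)|\le4\rho$.*

*Proof.* By compactness, it suffices to show that $j\in S$ on a neighbourhood of each $(z,F(z))$ with $z\in T_j$, however ties are broken. For $z=x_j$, the point $x_j$ is the unique nearest data point.

Otherwise $z$ is interior to a tight segment $[x_a,x_b]$ with $y_a<y_b$ and $j\in\{a,b\}$. At $(z,F(z))$ we have $q_a=q_b=0$ and all $q_k\ge0$. It remains to exclude $q_k=0$ for $k\notin\{a,b\}$.

Suppose that $y_k-F(z)=|x_k-z|$. Then
$$|x_k-x_a|\ge y_k-y_a=|x_k-z|+|z-x_a|.$$
So $(a,k)$ is tight and $z\in[x_a,x_k]$. The distinct points $x_k$ and $x_b$ lie on the same ray from $x_a$, and the nearer one contradicts (7.3). The case $F(z)-y_k=|x_k-z|$ is symmetric. ∎

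For an angle $\varphi>0$, let $\mathcal R$ consist of the identity and the rotations by $\pm\varphi$ in each coordinate plane. Define the polyhedral cones
$$\underline C_j(x)=y_j+\min\big\{g\cdot(x-x_j):\ g\in U\text{ or }g=Rg_{ij},\ R\in\mathcal R,\ i\in[N]\big\},$$
$$\overline C_i(x)=y_i+\max\big\{g\cdot(x-x_i):\ g\in U\text{ or }g=Rg_{ij},\ R\in\mathcal R,\ j\in[N]\big\}.$$
They are $1$-Lipschitz, and for all $i,j$,
$$\underline C_j\le L_{ij}-s_{ij}\le L_{ij}+s_{ij}\le\overline C_i.\tag{7.5}$$
For $\delta,\theta>0$, define the perturbed functions
$$\ell_{ij}(x)=L_{ij}(x)-\delta\,g_{ij}\cdot(x-m_{ij})+\theta^{iN+j}.$$
We write $\ell(x)$ for the matrix $(\ell_{ij}(x))$.

**Lemma 7.7 (A Generic Perturbation).** *There are $\varphi,\delta,\theta,\gamma\in(0,\rho]$ with the following properties.*

1. *Each $\ell_{ij}$ is $1$-Lipschitz, and $|\ell_{ij}-L_{ij}|\le\rho$ on $[0,1]^d$.*
2. *If $x\in[0,1]^d$ and $\operatorname{dist}(x,T_k)\ge\rho$, then $\underline C_k(x)\le\min_i\ell_{ik}(x)$ and $\overline C_k(x)\ge\max_j\ell_{kj}(x)$.*
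3. *For $x'\in[-1,2]^d$ and $t\in\mathbb R$, at most $d+1$ pairs satisfy $|\ell_{ij}(x')-t|\le\gamma$.*

*Proof.* Choose $\varphi$ so small that
$$c_0=\frac{\rho}{2d}\sin\varphi-\sqrt d\,(1-\cos\varphi)>0.$$
Let $c$ be the least of $c_0$, $\rho/2$ and the positive numbers among the $s_{ij}$.

Let $x\in[0,1]^d$ with $\operatorname{dist}(x,T_j)\ge\rho$. We claim that, for each $i$,
$$\underline C_j(x)\le L_{ij}(x)-c\qquad\text{or}\qquad g_{ij}\cdot(x-m_{ij})\le-\rho/2.\tag{7.6}$$
If $s_{ij}>0$, use (7.5). If $i=j$, the slopes in $U$ give $\underline C_j(x)\le y_j-\frac34\rho$, while $L_{jj}=y_j$.

Now let $(i,j)$ be tight and put $g=g_{ij}$. Write $x_j=m_{ij}+ag$ and $x=m_{ij}+sg+w$, with $w\perp g$. Since $x$ has distance at least $\rho$ from $[m_{ij},x_j]$, one of three cases occurs.

- If $s\le-\rho/2$, the second alternative in (7.6) holds.
- If $s\ge a+\rho/2$, then $\underline C_j(x)\le y_j\le L_{ij}(x)-\rho/2$.
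- If $|w|\ge\rho/2$, put $z=x-x_j$. Lagrange's identity gives $\sum_{k<l}(g_kz_l-g_lz_k)^2=|w|^2$, so some $|g_kz_l-g_lz_k|$ is at least $\rho/(2d)$. One of the two rotations in that plane satisfies $(Rg)\cdot z\le g\cdot z-c_0$. Hence $\underline C_j(x)\le L_{ij}(x)-c_0$.

This proves (7.6). Symmetrically, if $\operatorname{dist}(x,T_i)\ge\rho$, then for each $j$,
$$\overline C_i(x)\ge L_{ij}(x)+c\qquad\text{or}\qquad g_{ij}\cdot(x-m_{ij})\ge\rho/2.\tag{7.7}$$

Take $\delta=c/(2\sqrt d)$ and $0<\theta\le\min\{c/2,\delta\rho/2\}$. Then $|\ell_{ij}-L_{ij}|\le c$ on the cube, and $\nabla\ell_{ij}=(1-\delta)g_{ij}$. This gives (1), and gives (2) under the first alternatives in (7.6) and (7.7). Under the second alternatives we have, respectively, $\ell_{ij}(x)\ge L_{ij}(x)$ and $\ell_{ij}(x)\le L_{ij}(x)$. Then (2) follows from (7.5).

For (3), consider any $d+2$ distinct pairs $e$. There are numbers $\nu_e$, not all zero and independent of $\theta$, with $\sum_e\nu_e(\nabla\ell_e,1)=0$. If the $\ell_e$ agree at some point, then $\sum_e\nu_e\ell_e(0)=0$. This is a nontrivial polynomial equation in $\theta$, because the exponents $iN+j$ are positive and distinct. Choose $\theta$ outside the finitely many roots of all these equations. Then no $d+2$ of the functions agree anywhere, and compactness gives $\gamma$. ∎

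**Lemma 7.8 (Evaluating a Selected Row or Column).** *For each $b\subseteq[N]$, there is a circuit of size $\mathcal O_d(|b|\log^3N)$ and depth $\mathcal O_d(\log^2N)$ that takes $z\in\mathbb R^d$ and an index $i\in b$, and outputs $(g_{ij}\cdot z)_{j\in b}$ and $(\ell_{ij}(z))_{j\in b}$. Its tests depend only on the index. The same holds for columns.*

*Proof.* Call a matrix $(c_{ij})$ *structured* if it is a sum of $\mathcal O_d(1)$ matrices of the form $(a_ia'_jh_{ij}^k)$, with $0\le k\le3$. Given a scalar $\zeta$ and an index $i$, use switches to form the vector with $\zeta$ in position $i$ and zeros elsewhere. Diagonal scalings and Lemma 7.2 then produce $(c_{ij}\zeta)_{j\in b}$.

For each $u\in U$, the matrix $u\cdot(x_j-x_i)-(y_j-y_i)$ is structured. Taking $\zeta=1$ and testing the outputs determines, for every $j$, which case defines $g_{ij}$.

In each of the $|U|+1$ cases, the formulas for the coordinates of $g_{ij}$ and for $\ell_{ij}(0)$ are structured. This follows by expanding (7.4) and writing $\theta^{iN+j}=\theta^{iN}\theta^j$. Evaluate all cases, with $\zeta$ equal to $1$ or to a coordinate of $z$, and select the correct one by switches. ∎

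### 7.5 Proof of the Main Result (Theorem 4.1)

**Step 1: Choose the schedule.** We first need a family $\Pi$ of $\mathcal O_d(\log N)$ matrices with entries $\pm1$ that realizes every assignment of signs to every set of at most $d+1$ entries.

Identify the pairs $(i,j)$, through their binary digits, with distinct elements of the field $\mathbb F_{2^{2K}}$. Evaluate a uniformly random polynomial of degree at most $d$, and convert the first bit of its value into a sign. Any $d+1$ of these signs are independent and uniform. Independent draws therefore give the required family as soon as
$$(2N^2)^{d+1}(1-2^{-d-1})^{|\Pi|}<1.$$
Each $\pi_{ij}$, for $\pi\in\Pi$, is computed from $(i,j)$ by $\mathcal O_d(\log^2N)$ Boolean gates.

Let $\mathcal M$ consist of all patterns of all matrices $\ell(x')+\gamma\pi$, where $x'\in\mathbb R^d$ and $\pi\in\Pi$. For fixed $\pi$, the pattern is determined by the face containing $(x',t)$ in an arrangement of $N^2$ hyperplanes in $\mathbb R^{d+1}$. Such an arrangement has $\mathcal O_d(N^{2d+2})$ faces. By Lemma 7.4, we can fix a schedule with $\Lambda=\mathcal O_d(\log N)$ for which all of $\mathcal M$ is light.

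**Step 2: Define the extension.** Put $\Psi(x)=\operatorname{Val}(\ell(x))$ and
$$\Phi=\min\Big\{\min_i\overline C_i,\ \max\big\{\Psi,\max_j\underline C_j\big\}\Big\}.\tag{7.8}$$
This function is $1$-Lipschitz. Since $\underline C_k(x_k)=\overline C_k(x_k)=y_k$, (7.5) gives
$$\min_i\overline C_i(x_k)=\max_j\underline C_j(x_k)=y_k.$$
Hence $\Phi(x_k)=y_k$.

We now build a circuit for $\Phi$ as in Lemma 7.1. Let $x\in[0,1]^d$ and $|x'-x|\le\gamma$. In the circuit, replace $\pm\infty$ by $\pm T$, where $T$ exceeds the absolute values of all matrix entries that can occur. This changes neither the order of the scores nor the final value.

**Step 3: Make all selections at $x'$.** For each $\pi\in\Pi$, run the tournament on $\ell(x')+\gamma\pi$. In each round and block, sort the scores to find the leading lists $(I,J)$. Evaluate these rows and columns within the block by Lemma 7.8, add the entries $\gamma\pi_{ij}$, and compute $w_b(I,J)$.

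All patterns of this matrix are light. By Lemma 7.3(3) and induction over the rounds, the run computes the true scores and the true value. Let $t'$ be the final value of one fixed run, and compute $S=S(x',t')$ by sorting. Nothing in this step depends on $x$.

**Step 4: Evaluate $\Psi$ at $x$.** Every pattern of $\ell(x)$ is a pattern of one of the matrices in Step 3. To see this, fix $t$. By Lemma 7.7(3), at most $d+1$ entries $e$ satisfy $|\ell_e(x')-t|\le\gamma$. Choose $\pi\in\Pi$ that equals $+1$ on those with $\ell_e(x)\ge t$ and $-1$ on the rest of them. Since $|\ell_e(x)-\ell_e(x')|\le\gamma$, we have
$$\ell_e(x)\ge t\iff\ell_e(x')+\gamma\pi_e\ge t$$
on these entries. On every other entry, both sides are equivalent to $\ell_e(x')\ge t$.

For each round and block, concatenate the lists found in Step 3. The resulting lists have length $\mathcal O_d(\log^2N)$. Every pattern of $\ell(x)$ is light and is covered by them, because these properties depend only on the pattern.

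By Lemma 7.3(3), running the tournament on $\ell(x)$ with these lists computes $\Psi(x)$. This run uses Lemma 7.8, fetches scores by index, and takes minima and maxima, including a sorting network for $\beta_b^*$. None of its tests depends on $x$.

**Step 5: Evaluate the correction.** Suppose that $|x-z|<\rho$ for some $z\in T_k$. Then $|x'-z|\le2\rho$. By Lemmas 7.3(2) and 7.7(1),
$$|t'-F(z)|\le\gamma+|x'-z|+\rho\le4\rho.$$
Lemma 7.6 gives $k\in S$.

Consequently, every $k\notin S$ has $\operatorname{dist}(x,T_k)\geq\rho$. For these $k$, Lemmas 7.7(2) and 7.3(1) give
$$\underline C_k(x)\le\Psi(x)\le\overline C_k(x).$$
Together with (7.5), this shows that both $i$ and $j$ in (7.8) may be restricted to $S$.

For each of the at most three indices $k\in S$, fetch the constants $x_k,y_k$. Compute $\underline C_k(x)$ and $\overline C_k(x)$ by Lemma 7.8, with $b=[N]$ and $z=R^{-1}(x-x_k)$ for $R\in\mathcal R$. Again, no test depends on $x$.

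**Step 6: Count.** In one round, Steps 3 and 4 together evaluate $\mathcal O_d(\log^2N)$ rows and columns per block. Each costs $\mathcal O_d(|b|\log^3N)$ gates, and these costs dominate the sorting and fetching. A round therefore has size $\mathcal O_d(N\log^5N)$ and depth $\mathcal O_d(\log^2N)$.

There are $\mathcal O(\log^2N)$ rounds, and Step 5 costs no more than one of them. The circuit has size $\mathcal O_d(N\log^7N)$ and depth $\mathcal O_d(\log^4N)$. Lemma 7.1 gives a ReLU MLP of the claimed size and depth that equals $\Phi$ on $[0,1]^d$.

Finally, precompose with $u\mapsto\sigma(u)-\sigma(u-1)$ in each coordinate. This projection onto the cube is $1$-Lipschitz and fixes the data points. The resulting network interpolates the data and is $1$-Lipschitz on $\mathbb R^d$. ∎

### 7.6 Proof of the Lower Bounds (Theorem 4.2)

**The data.** Choose a set $E_m$ of $m$ dyadic numbers in $(2^{-m-1},2^{-m})$. For $a,b\in E_m$, take the points and values
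$$P_a=(2a,0,a^2-\tfrac12)\ \mapsto\ -a^2-\tfrac12,\qquad Q_b=(0,2b,\tfrac12-b^2)\ \mapsto\ b^2+\tfrac12.$$
Any further coordinates are zero. We work in $[-1,1]^d$. Translating the points and halving both points and values gives $\mathcal D_m$ in the unit cube.

We have
$$|Q_b-P_a|^2=4a^2+4b^2+(1-a^2-b^2)^2=(1+a^2+b^2)^2.$$
So all $m^2$ pairs $(P_a,Q_b)$ are tight. Within each of the two families the data are $\frac12$-Lipschitz, since $|a^2-a'^2|\le|a-a'|$. The tight directions
$$u_{ab}=\frac{(-2a,\ 2b,\ 1-a^2-b^2)}{1+a^2+b^2}$$
are the inverse stereographic images of $(-a,b)$, and so are distinct.

**Forced gradients.** Consider any norm that is differentiable at $u_{ab}$ and satisfies $\|u_{ab}\|=1$. Let $\Phi$ be a piecewise linear interpolant that is $1$-Lipschitz for this norm on the cube.

The cube is a finite union of closed, full-dimensional polyhedra on which $\Phi$ is affine. One of them contains a nondegenerate part of $[P_a,Q_b]$. The gradient $g$ on that polyhedron has dual norm at most $1$ and satisfies $g\cdot u_{ab}=1$. Hence $g$ is the gradient of the norm at $u_{ab}$.

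For the Euclidean norm this says $g=u_{ab}$, which proves (1).

**The perturbed norm.** Let $\mathcal U$ be the set of all directions $u_{ab}$, over all $m$. It lies in an open hemisphere and accumulates only at $e_3\notin\mathcal U$. We can therefore choose smooth even functions $\chi_u$ on the unit sphere, for $u\in\mathcal U$, with disjoint supports, $\chi_u(u)=0$, and nonzero spherical gradient $\nabla\chi_u(u)$. Put
$$\chi=\sum_{u\in\mathcal U}c_u\chi_u,\qquad\|x\|=|x|\big(1+\chi(x/|x|)\big).$$

Restrict each $c_u$ to a sufficiently small interval around $0$. The series then converges in every $C^k$, with $|\chi|\le\varepsilon$ and with $\chi$ as small in $C^2$ as we wish. On the unit sphere, the Hessian of $\|\cdot\|$ vanishes radially and equals $(1+\chi)\mathrm{Id}+\nabla^2\chi$ tangentially. It is positive semidefinite, so $\|\cdot\|$ is a norm.

For $u\in\mathcal U$ we have $\|u\|=1$, and the gradient of the norm at $u$ is $u+c_u\nabla\chi_u(u)$. Since also $\|x\|\ge|x|/2$, all the data sets remain $1$-Lipschitz.

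Let $\mathbb K$ be the countable field generated by the coordinates of all $u$ and $\nabla\chi_u(u)$. Choose the $c_u$ successively within their intervals, so that they are algebraically independent over $\mathbb K$.

Now let a ReLU MLP with nonzero parameters $p_1,\dots,p_r$ be a $1$-Lipschitz interpolant of $\mathcal D_m$ for this norm. Its gradient on each full-dimensional piece is an integer polynomial in $p_1,\dots,p_r$. The forced gradients thus place $m^2$ of the numbers $c_u$ in the field $\mathbb K(p_1,\dots,p_r)$. This field has transcendence degree at most $r$ over $\mathbb K$, so $r\ge m^2$. ∎

### 7.7 Proofs of the Corollaries

For Corollary 5.1, apply Theorem 4.1 to the $(n+1)^d$ grid values. The function $f-\Phi$ is $2L$-Lipschitz and vanishes on the grid. Every point of the cube is within $\sqrt d/(2n)$ of the grid.

For Corollary 5.2, Kantorovich–Rubinstein duality gives a $1$-Lipschitz $f$ on the union of the supports with $W_1(\mu,\nu)=\int f\,d(\mu-\nu)$. Extend $f$ by Theorem 4.1. ∎

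## References

[1] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[3] D. Bienstock, F. Chung, M. Fredman, A. Schäffer, P. Shor and S. Suri. A note on finding a strict saddlepoint. *Amer. Math. Monthly* 98, 1991.

[4] J. Dallant, F. Haagensen, R. Jacob, L. Kozma and S. Wild. Finding the saddlepoint faster than sorting. *Symposium on Simplicity in Algorithms*, 2024.

[5] S. Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv:2009.13881.

[6] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Trans. Graph.* 9, 1990.

[7] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

[8] A. Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Math. Comp.* 50, 1988.

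[9] R. Hong, H. Ghoukasian and A. Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129.

[10] R. Hong and A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.

[11] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2, 1974.

[12] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[13] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[14] S. Neumayer, A. Goujon, P. Bohra and M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233.

[15] P. Petersen and J. Zech. *Mathematical Theory of Deep Learning*. arXiv:2407.18384.

[16] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

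[17] Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
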